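# Deflation Beyond Orthogonality in Over-parametrized Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Ren, Wang and Zhou proved that over-parametrized gradient flow, modified by weight decay and re-initialization, decomposes orthogonal fourth-order tensors. They left non-orthogonal tensors open. We show that the same two modifications, with a decreasing weight decay, handle large classes of non-orthogonal tensors at polynomial width. If the ground truth components have a bounded frame operator and coherence below a dimension-free constant, the flow follows a deflation process and recovers them. The rank may exceed the dimension, the weights are arbitrary, and the error may be doubly exponentially small. With balanced weights and no condition on the coherence, polynomial width gives any constant relative error. The main step shows that a random component reaches the global maximum of the residual, to high precision, with inverse-polynomial probability.

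## 1 Introduction

Tensor decomposition is a basic model for studying how over-parametrization helps gradient methods. The target is
$$T^*=\sum_{i=1}^r a_i u_i^{\otimes4},\qquad a_i>0,\quad \sum_i a_i=1,$$
where the unit vectors $u_i\in\mathbb R^d$ are the columns of a matrix $U$. The model is
$$T=\sum_{w\in\mathrm{col}(W)}\frac{w^{\otimes4}}{\|w\|^2},\qquad W\in\mathbb R^{d\times m}.$$

Ge et al. (2021) studied gradient flow on $\frac12\|T-T^*\|_F^2$ with two modifications: weight decay, and periodic resampling of the small columns of $W$. Their main theorem assumes that the $u_i$ are orthonormal and that $\epsilon\ge\exp(-o(d/\log d))$. It states that $m=\mathrm{poly}(d)$ components reach error $\epsilon$, and its proof shows that the larger ground truth components are fitted first. They identified orthogonality as a major limitation. They also observed that, on a non-orthogonal target, components that are already large can split apart.

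In this paper we remove the orthogonality assumption. Suppose that $\|U\|=O(1)$.

- **Constant coherence (Theorem 1).** If $|\langle u_i,u_j\rangle|$ is at most a small constant for $i\ne j$, then $m=\mathrm{poly}(d,\log(1/\epsilon))$ components reach error $\epsilon$, for all weights and all $\epsilon\ge\exp(-\exp(cd))$. The trajectory is a deflation process. This covers orthogonal tensors, and also $r=Cd$ random components for any constant $C$.
- **Arbitrary coherence (Theorem 2).** If $a_i=O(1/r)$, then $m=\mathrm{poly}(d)$ components reach any constant relative error, whatever the angles between the $u_i$. For well-conditioned $U$, this recovers all but a small fraction of the decomposition.

Theorem 1 enlarges both the class of tensors and the range of accuracy in the theorem of Ge et al., and it keeps $m=\mathrm{poly}(d)$ throughout their range. The price is a different schedule. Our weight decay starts large and decreases over polynomially many epochs, while theirs is small and fixed. Our running time is larger by a polynomial factor.

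### 1.1 Our approach and technique

Without orthogonality, large components interact and may split. We therefore do not follow their individual trajectories.

**Following a convex path.** For each weight decay $\lambda$, the loss is convex in $T$ and has a unique minimizer $T_\lambda$ among nonnegative combinations of fourth powers. We show that the flow stays near $T_\lambda$ at all times. Away from $T_\lambda$ it can stall only if the residual exceeds $\lambda$ in some direction.

**Random starts reach the global maximum.** Such a direction may exceed $\lambda$ by a tiny margin, at a degenerate maximum, and there may be many other local maxima. We compare a lucky random start with a typical one. Their difference is strongly contracted in all but a bounded number of directions, and a topological argument controls those directions. The resulting success probability is inverse-polynomial, with an exponent that depends only on a certain norm of the residual.

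**Bounding the residual.** That norm must be $O(\lambda)$, even when some weights are far larger than $\lambda$. For incoherent components we prove this by constructing $T_\lambda$ as a fixed point.

### 1.2 Related works

**Orthogonal targets.** The model and both modifications are taken from Ge et al. (2021). The use of lucky initial components comes from that paper and from Li et al. (2020). Ren et al. (2025) analyze unmodified SGD for at most $d^c$ orthonormal directions. Zhou et al. (2026) treat orthogonal targets from standard initialization. Yarotsky et al. (2026) describe the vanishing-initialization limit for diagonal tensors. These works use fewer or different modifications, but all of them need orthogonality.

**Non-orthogonal targets.** Wang et al. (2020) fit any low-rank tensor by a variant of gradient descent on a model with signed terms. They do not show that the ground truth components are recovered. Oko et al. (2024) handle nearly orthogonal directions by layer-wise training. Zhou and Ge (2024) recover non-orthogonal teacher networks using a decreasing weight decay, an idea we borrow. Their width is exponential in $r$. Dedicated algorithms, such as those of Anandkumar et al. (2014) and Ma et al. (2016), already decompose overcomplete tensors. Our subject is the over-parametrized flow, and we do not compete with their running times.

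**Optimization over measures.** The convex formulation is that of Chizat and Bach (2018) and Chizat (2022). Random births of particles are analyzed by Wei et al. (2019) and De Castro et al. (2026). These global guarantees need infinite width or have a cost exponential in $d$. Our description of $T_\lambda$ is a dual certificate argument in the spirit of Li et al. (2016).

### 1.3 Outline

Section 2 fixes notation. Section 3 relates deflation to the regularization path, and Section 4 states the algorithm. Section 5 gives the theorems and the main lemmas. Section 6 lists open problems. Full proofs are in the appendices.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\bar w=w/\|w\|$, and $\angle$ for the angle between two lines. The letters $c,C$ denote positive absolute constants that may change from line to line.

Fourth-order tensors are symmetric and are viewed as multilinear forms. We abbreviate $R(v)=R(v,v,v,v)$. We write $\max R$ for the maximum of $R(v)$ on the unit sphere, and
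$$\operatorname{grad}R(v)=4\big(R(v,v,v,\cdot)-R(v)v\big)$$
for its spherical gradient. Let $J$ be the symmetrization of $I\otimes I$. Then $J(v)=\|v\|^4$ and $\|J\|_F\le d$.

**Problem setup.** The columns of $W$ are called components. Since $\langle J,T\rangle=\|W\|_F^2$, the loss with weight decay is
$$L_\lambda=\tfrac12\|T-T^*\|_F^2+\lambda\langle J,T\rangle .$$
Put $R=T^*-T$ and $D=\lambda J-R$. Under the flow $\dot W=-\nabla L_\lambda$, each nonzero component satisfies
$$\frac{d}{dt}\log\|w\|^2=4\big(R(\bar w)-\lambda\big),\qquad \frac{d\bar w}{dt}=\operatorname{grad}R(\bar w).\tag{1}$$
We also have
$$\|\nabla L_\lambda\|_F^2=\sum_w\|w\|^2\big(4D(\bar w)^2+\|\operatorname{grad}D(\bar w)\|^2\big).\tag{2}$$

## 3 Tensor deflation process and regularization path

**Regularization path.** Let $\mathcal C$ be the closed convex cone of nonnegative combinations of fourth powers. Let $T_\lambda$ minimize $L_\lambda$ on $\mathcal C$. Define
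$$R_\lambda=T^*-T_\lambda,\qquad D_\lambda=\lambda J-R_\lambda,\qquad G_\lambda(T)=L_\lambda(T)-L_\lambda(T_\lambda).$$

**Lemma 1.** *Let $T\in\mathcal C$.*

1. *$T=T_\lambda$ if and only if $D(v)\ge0$ for all $v$ and $\langle D,T\rangle=0$.*
2. *$G_\lambda(T)=\langle D_\lambda,T\rangle+\frac12\|T-T_\lambda\|_F^2\le\langle D,T-T_\lambda\rangle$.*
3. *$\|T_\lambda-T_{\lambda'}\|_F\le d|\lambda-\lambda'|$ and $\|R_\lambda\|_F\le d\lambda$.*
4. *$\|R_\lambda\|_F^2\le2\lambda$, and $\langle J,T\rangle\le1+G_\lambda(T)/\lambda$.*

*Proof.* The tensor $T_\lambda$ is the projection of $T^*-\lambda J$ onto $\mathcal C$, and (1) is the usual characterization of a projection onto a cone. Expanding the quadratic $L_\lambda$ at $T_\lambda$ and at $T$ gives (2). Projections are nonexpansive and $T_0=T^*$, which gives (3). Finally, (4) follows from $L_\lambda(T_\lambda)\le L_\lambda(T^*)=\lambda$. ∎

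For orthonormal $u_i$, Lemma 1(1) gives $T_\lambda=\sum_i(a_i-\lambda)_+u_i^{\otimes4}$. As $\lambda$ decreases, the ground truth components enter in order of size. The path is thus a form of deflation that is defined for every target.

**Frame norm.** The following norm measures how much a residual disturbs a random component:
$$N(R)=\min\Big\{\Big\|\sum_k|c_k|b_kb_k^\top\Big\|\ :\ R=\sum_kc_kb_k^{\otimes4},\ \|b_k\|=1\Big\}.$$

**Lemma 2.** *The minimum is attained with at most $2d^4$ terms, and $N(R)\le11d^2\|R\|_F$. For a minimizing representation, put $\|x\|_*=\max_k|\langle b_k,x\rangle|\le\|x\|$. Then*
$$\|R(x,y,z,\cdot)\|\le N(R)\,\|x\|_*\|y\|_*\|z\|.\tag{3}$$

*Proof.* Polarization writes the symmetrization of $e_i\otimes e_j\otimes e_k\otimes e_l$ as a combination of fourth powers of unit vectors, with total absolute coefficient at most $4^4/4!<11$. Summing over the entries of $R$ gives the bound on $N$.

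A representation is a decomposition $R=P-Q$ with $P,Q\in\mathcal C$. The objective is the norm of the partial trace of $P+Q$, which is continuous and coercive on such pairs. So the minimum is attained. Carathéodory's theorem, applied to $P$ and $Q$, bounds the number of terms. Inequality (3) is Cauchy–Schwarz. ∎

## 4 Our algorithm

> **Algorithm 1: Gradient flow with decreasing weight decay**
>
> **Input:** $m,\ \delta_0,\ \delta_1,\ \gamma,\ n,\ \Lambda,\ \lambda_*$.
>
> Set $W=0\in\mathbb R^{d\times m}$ and $\lambda=1$. While $\lambda\ge\lambda_*$, run one *epoch*:
>
> 1. Repeat the following *round* $n$ times. Replace each component of norm less than $\delta_1$ by an independent uniform vector of norm $\delta_0$. Then run gradient flow on $L_\lambda$ for time $\Lambda/\lambda$.
> 2. Set $\lambda\leftarrow(1-\gamma)\lambda$.
>
> **Output:** $T$.

The first round performs the random initialization. The threshold $\delta_1$ will be smaller than $\delta_0$. Weight decay pushes a typical new component below $\delta_1$ within one round, so that it can be used again. A lucky component stops shrinking before it reaches $\delta_1$.

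## 5 Main theorem and proof sketch

Let $S_i$ be the set of components with $|\langle\bar w,u_i\rangle|\ge0.98$, and let $\hat a_i=\sum_{w\in S_i}\|w\|^2$.

**Theorem 1.** *There are absolute constants $c,C$ such that the following holds. Suppose that $\|U\|^2\le\kappa$ and $|\langle u_i,u_j\rangle|\le\mu\le c/\kappa^3$ for $i\ne j$. Let $0<\epsilon<1/3$ satisfy $d\ge C\kappa^9\log(d\log(1/\epsilon))$. Then Algorithm 1 has parameters with*
$$m\le\big(d\log(1/\epsilon)\big)^{C\kappa^9},\qquad\text{total flow time}\le\big(d\log(1/\epsilon)\big)^{C\kappa}/\epsilon,$$
*for which, with probability at least $1-1/d$, both statements below hold.*

1. *The output satisfies $\|T-T^*\|_F\le\epsilon$.*
2. *At every moment of every epoch, with the current $\lambda$ and for every $i$,*
$$|\hat a_i-(a_i-\lambda)_+|\le C(\mu\kappa^2+d^{-3})\lambda,\qquad\sum_{w\in S_i}\|w\|^2\angle(w,u_i)^2\le C(\mu\kappa^2+d^{-3})^2\lambda.$$
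*The components outside $\bigcup_iS_i$ have total squared norm at most $Cd^{-6}\lambda$. In the last epoch, $\lambda\le\epsilon/d$.*

The next theorem allows strongly correlated ground truth components.

**Theorem 2.** *Let $0<\epsilon<1/3$. In each case below, Algorithm 1 has parameters for which the conclusion holds with probability at least $1-1/d$.*

*(a) Suppose that $\|U\|^2\le\kappa$, $\max_ia_i\le\kappa/r$ and $d\ge C(\kappa/\epsilon)^{36}\log d$. With width and time at most $d^{C(\kappa/\epsilon)^{36}}$, the output satisfies*
$$\|T-T^*\|_F\le\epsilon\|T^*\|_F.$$
*Suppose also that $U^\top U\succeq I/\kappa$, and let $i(w)$ minimize $\angle(w,u_i)$. Then*
$$\sum_w\|w\|^2\sin^2\angle(w,u_{i(w)})\le2\kappa^4\epsilon,\qquad\sum_i\Big|a_i-\sum_{w:\,i(w)=i}\|w\|^2\Big|\le13\kappa^4\sqrt\epsilon.$$

*(b) Suppose that each $u_i$ lies in one of a family of mutually orthogonal subspaces of dimension at most $\ell$, and that $d\ge C\ell^{27}\log(d/\epsilon)$. The weights, and the number and positions of the $u_i$ within each subspace, are arbitrary. With width and time at most $(d/\epsilon)^{C\ell^{27}}$, the output satisfies $\|T-T^*\|_F\le\epsilon$.*

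We have not optimized the exponents.

### 5.1 Induction hypothesis

Both theorems follow from one proposition, which uses two properties of the path.

**Assumption 1.** There are an integer $K\ge2$ and a number $A\ge1$ such that, for all $\lambda\in[\lambda_*,1]$:

(i) $N(R_\lambda)\le K\lambda/2$.

(ii) Every $W$ with $G_\lambda(T)\le d^{-6}\lambda^2/2$ satisfies
$$G_\lambda(T)\le A\big(\sqrt\lambda\,\|\nabla L_\lambda\|_F+\lambda(\max R-\lambda)_+\big).$$

Condition (ii) holds for every target with $A=1/\lambda_*$. Indeed, Lemma 1 gives $\|W\|_F^2\le2$ and $\langle J,T_\lambda\rangle\le1$. Since $\langle D,T\rangle=\frac12\langle\nabla L_\lambda,W\rangle$, we get
$$G_\lambda(T)\le\langle D,T\rangle-\langle D,T_\lambda\rangle\le\|\nabla L_\lambda\|_F+(\max R-\lambda)_+.$$

Let $Z=\lceil dKA\log(e/\lambda_*)\rceil$. The analysis uses
$$B^2=10^6K\log Z,\qquad\eta=Z^{-7},\qquad\rho=Z^{-4000K},\qquad\chi=\rho^2Z^{-12}.$$
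The parameters of the algorithm are
$$\gamma=d^{-5},\qquad n=Z^9/\chi,\qquad\Lambda=\frac d{2000KB^2},$$
$$m=\lceil Z^{C_1K^9}\rceil,\qquad\delta_0=\frac{\chi\lambda_*^2}{7mZ^{9000K}},\qquad\delta_1^2=\delta_0^2e^{-\Lambda}.$$
We assume
$$d\ge C_0K^9\log Z.\tag{4}$$
Here $C_1$ and then $C_0$ are sufficiently large absolute constants. In particular, $1\le\Lambda\le d$. There are at most $Z^5$ epochs, and hence at most $Z^{9000K}$ rounds. The total flow time is at most $dZ^{9000K}/\lambda_*$.

**Proposition 1 (Induction hypothesis).** *Under Assumption 1 and (4), with probability at least $1-1/d$, at every moment of every epoch,*
$$G_\lambda(T)\le8d^{-7}\lambda^2\le d^{-6}\lambda^2/2,\qquad\text{and hence}\qquad\|T-T_\lambda\|_F\le d^{-3}\lambda.$$

Each epoch contains a long stretch of time in which the loss hardly changes. On that stretch the residual is almost constant. If its maximum exceeded $(1+\eta)\lambda$, a lucky component would grow beyond the bound $\|W\|_F^2\le2$. So the maximum is smaller, and (ii) shows that the gap $G_\lambda$ is small enough to start the next epoch.

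### 5.2 Analysis of re-initialized components

We represent a new component as $\delta_0\bar x_0$ with $x_0\sim\mathcal N(0,I)$. The next lemma holds simultaneously for all residual paths near a fixed tensor. So it applies even though the actual residual depends on the component being studied.

**Lemma 3 (Main lemma for random starts).** *Assume (4), and let $R$ be any tensor with $N(R)\le K\lambda$. Let $w(t)$ solve (1) from $\delta_0\bar x_0$, with a piecewise continuous path $R_t$ in place of $R$.*

*(a) There is a set $S_{typ}(R)$ of Gaussian measure at least $1-Z^{-15000K}$ with this property. If $x_0\in S_{typ}(R)$ and $\|R_t-R\|_F\le d^{-3}\lambda$ on $[0,\Lambda/\lambda]$, then $\|w(\Lambda/\lambda)\|<\delta_1$.*

*(b) If $\max R\ge(1+\eta)\lambda$, there is a set $S_{good}(R)$ of Gaussian measure at least $Z^{-CK^9}$ with this property. If $x_0\in S_{good}(R)$ and $\|R_t-R\|_F\le\rho\lambda$ on $[0,\bar t]$, where $\bar t\le Z^{10}/\lambda$, then $\|w(t)\|^2\ge\delta_1^2e^{\eta\lambda t}$ on $[0,\bar t]$.*

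*The constant $C$ does not depend on $C_0$ or $C_1$.*

### 5.3 Analysis of the path

In this subsection the hypotheses of Theorem 1 hold. Put $\theta=C_2\mu\kappa^2$, where $C_2$ is a large absolute constant chosen before $c$. Thus $\kappa\theta\le C_2c$ is as small as we wish. Let $\mathcal I=\{i:a_i\ge\lambda/2\}$. *Cap $i$* is the set of unit vectors $v$ with $\langle u_i,v\rangle\ge0.98$, where we identify $v$ with $-v$. The caps are disjoint and geodesically convex.

**Lemma 4.** *We have $N(R_\lambda)\le C\kappa\lambda$ and $T_\lambda=\sum_{i\in\mathcal I}p_iv_i^{\otimes4}$, with $p_i\ge0$ and unit vectors $v_i$ such that*
$$|p_i-(a_i-\lambda)_+|\le2\theta\lambda,\qquad\angle(v_i,u_i)\le\theta\lambda/a_i,\qquad\Big\|\sum_{i\in\mathcal I}v_iv_i^\top\Big\|\le4\kappa.$$
*On cap $i\in\mathcal I$, the function $D_\lambda$ has second derivative at least $\lambda/2$ along unit-speed geodesics, and $D_\lambda(v)\ge\lambda\angle(v,v_i)^2/4$. Outside these caps, $D_\lambda(v)\ge\lambda/100$.*

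**Lemma 5.** *Assumption 1(ii) holds with $A=1$. Every $W$ with $G_\lambda(T)\le d^{-6}\lambda^2/2$ satisfies the three bounds on components in Theorem 1(2).*

With $A=1$, the number $Z$ depends only logarithmically on $1/\epsilon$. This gives the width in Theorem 1.

## 6 Conclusion

With decreasing weight decay and re-initialization, over-parametrized gradient flow follows the convex regularization path. The exponent in its width is governed by the frame norm of the residual. For incoherent tensors, including overcomplete ones, the path is a deflation process.

Two questions are not settled here. For a general well-conditioned $U$, we obtain polynomial width only at constant relative error. A dimension-free bound on $N(R_\lambda)/\lambda$ would extend this to inverse-polynomial error. Also, the proof relies on the decreasing weight decay, and it does not describe unmodified gradient flow.

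## Overview of the appendices

Appendix A proves Proposition 1 from Lemma 3. Appendix B proves Lemma 3, and Appendix C proves Lemmas 4 and 5. Appendix D deduces the theorems.

We use Brouwer's fixed point theorem, and its equivalent form that a closed ball has no continuous retraction onto its boundary. We also use Gaussian concentration: if $f$ is $L$-Lipschitz and $g\sim\mathcal N(0,I)$, then $\Pr(|f(g)-\mathbb Ef(g)|>t)\le2e^{-t^2/(2L^2)}$.

## A Proof of Proposition 1

**Impulses.** One re-initialization changes $W$ by at most $2\sqrt m\delta_0$ and $T$ by at most $2m\delta_0^2$, in Frobenius norm. While $G_\lambda\le\lambda^2$ we have $\|R\|_F\le2$, so it changes $L_\lambda$ by at most $7m\delta_0^2$. Over the whole algorithm, the changes in $W$ and in $L_\lambda$ therefore each total at most $\chi\lambda_*^2$.

Consequently, if an epoch starts with
$$G_\lambda\le7d^{-7}\lambda^2,\tag{5}$$
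then the bounds of the proposition hold throughout that epoch. In that case $\|W\|_F^2\le2$, and $N(R)\le K\lambda$ by Lemma 2. The first epoch satisfies (5), because $T_\lambda=0$ for $\lambda=1$. We show that (5) passes from each epoch to the next.

**Random events.** Draw in advance an independent Gaussian vector for each column and each round, to be used if that column is re-initialized in that round.

Let $\mathcal E_1$ be the event that, for at least $m/2$ columns, every draw lies in the set $S_{typ}(R_\lambda)$ of its round. These sets are deterministic. By a union bound and Markov's inequality, $\Pr(\mathcal E_1^c)\le2Z^{-6000K}$. By Lemma 3(a), these columns are re-initialized in every round, for as long as the bounds of the proposition hold.

Split each epoch into $1/\chi$ *windows* of $Z^9$ rounds. A window lasts for time $\bar t=Z^9\Lambda/\lambda$, and $1\le\lambda\bar t\le Z^{10}$. For each window, let $R^\circ$ be a rational tensor, chosen by a fixed rule, within Frobenius distance $\rho\lambda/4$ of the residual just before the window. The rounding only ensures measurability. Call the window *eligible* if, just before it,

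- at least $m/2$ columns have norm less than $\delta_1$, and
- $N(R^\circ)\le K\lambda$ and $\max R^\circ\ge(1+\eta)\lambda$.

Let $\mathcal E_2$ be the event that, in the first round of every eligible window, some re-initialized column draws from $S_{good}(R^\circ)$. Conditioning on the past and applying Lemma 3(b) gives
$$\Pr(\mathcal E_2^c)\le Z^{9000K}\exp\big(-mZ^{-CK^9}/2\big)\le\frac1{2d}.$$
We now work on $\mathcal E_1\cap\mathcal E_2$, and assume (5) for the current epoch and all earlier ones.

**A window with almost constant residual.** The integral of $\|\nabla L_\lambda\|_F^2$ over the epoch is at most $\lambda^2$. So over some window it is at most $\chi\lambda^2$. That window contains a state $W'$, with tensors $T',R',D'$, such that
$$\|\nabla L_\lambda(W')\|_F^2\le\chi\lambda^2/\bar t.\tag{6}$$
Let $W$ be any state in the window, or the state just before it. Cauchy–Schwarz and the bound on the impulses give
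$$\|W-W'\|_F\le2\lambda\sqrt{\chi\bar t},\qquad|L_\lambda(W)-L_\lambda(W')|\le2\chi\lambda^2.$$

The function $W\mapsto\langle D',T\rangle=\sum_wD'(w)/\|w\|^2$ has gradient $\nabla L_\lambda(W')$ at $W'$. Its gradient is $CK\lambda$-Lipschitz, because each summand is 2-homogeneous and the form $D'$ is bounded by $2K\lambda$ on unit vectors. Therefore
$$\begin{aligned}\tfrac12\|T-T'\|_F^2&=L_\lambda(W)-L_\lambda(W')-\langle D',T-T'\rangle\\&\le2\chi\lambda^2+\|\nabla L_\lambda(W')\|_F\|W-W'\|_F+CK\lambda\|W-W'\|_F^2\\&\le CKZ^{10}\chi\lambda^2.\end{aligned}$$
Since $\chi=\rho^2Z^{-12}$, we get $\|T-T'\|_F\le\rho\lambda/4$. Thus every residual in this window is within $\rho\lambda$ of $R^\circ$.

**This window is not eligible.** Suppose that it is. By $\mathcal E_2$ and Lemma 3(b), some component keeps norm at least $\delta_1$, so it is not re-initialized again during the window. At the end of the window,
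$$\|w\|^2\ge\delta_0^2\exp\big((Z^2-1)\Lambda\big).$$
Condition (4) gives $\log(1/\delta_0)\le Z$. Hence $\|w\|^2>2$, which is impossible.

The condition on small columns does hold, by $\mathcal E_1$. Also,
$$N(R^\circ)\le K\lambda/2+11d^2(d^{-3}+\rho)\lambda\le K\lambda.$$
So we must have $\max R^\circ<(1+\eta)\lambda$, and hence $\max R'\le(1+2\eta)\lambda$.

**Closing the induction.** Assumption 1(ii), inequality (6) and $Z\ge dA$ give
$$G_\lambda(T')\le A\lambda^2(\sqrt\chi+2\eta)\le3d^{-7}\lambda^2.$$
So the epoch ends with $G_\lambda(T)\le4d^{-7}\lambda^2$. For $\lambda'=(1-\gamma)\lambda$, Lemma 1(3) gives
$$\begin{aligned}G_{\lambda'}(T)&=L_\lambda(T)-L_\lambda(T_{\lambda'})-\gamma\lambda\langle J,T-T_{\lambda'}\rangle\\&\le G_\lambda(T)+d\gamma\lambda\,(d^{-3}\lambda+d\gamma\lambda)\le7d^{-7}\lambda'^2.\end{aligned}$$
This is (5) for the next epoch. ∎

## B Proof of Lemma 3

Rescale the tensors and time so that $\lambda=1$. Fix a minimizing representation $R=\sum_kc_kb_k^{\otimes4}$ from Lemma 2. Define $x$ and a new time $s$ by
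$$\frac{dx}{ds}=R_t(x,x,x,\cdot),\qquad\frac{dt}{ds}=\frac{\|x\|^2}4,\qquad x(0)=x_0.\tag{7}$$
Comparison with (1) shows that
$$\bar w=\bar x,\qquad\|w\|^2=\delta_0^2e^{-4t}\,\|x\|/\|x_0\|.\tag{8}$$
In this appendix, primes denote derivatives in $s$.

### B.1 Typical components

Let $s_0=1/(100KB^2)$. Define $S_{typ}(R)$ to be the set of $g$ such that

- $\sqrt d/2\le\|g\|\le2\sqrt d$, and
- the solution $g(s)$ of $x'=R(x,x,x,\cdot)$ from $g$ exists on $[0,s_0]$ and satisfies $\|g(s)\|_*\le B$ and $\|g(s)-g\|\le\|g\|/20$ there.

**Measure.** Let $\phi(y)=y\min(y^2,B^2)$. The truncated field $x\mapsto\sum_kc_k\phi(\langle b_k,x\rangle)b_k$ is odd and $3KB^2$-Lipschitz. For $s\le s_0$, its flow $\Psi_s$ is therefore odd and 2-Lipschitz, and it satisfies $\|\Psi_s(g)-g\|\le\|g\|/20$. Oddness gives mean zero, so
$$\Pr\big(|\langle b_k,\Psi_s(g)\rangle|>B/2\big)\le2e^{-B^2/32}.$$
Take a union bound over $k$ and over the times $s=js_0/d$ with $0\le j\le d$. If $\|g\|\le2\sqrt d$, then $\Psi_s(g)$ moves by at most $1$ between consecutive grid times. So, except with probability
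$$8d^5e^{-B^2/32}+2e^{-cd}\le Z^{-15000K},$$
the norm condition on $g$ holds and $\|\Psi_s(g)\|_*\le B$ on $[0,s_0]$. The truncation is then inactive, and $g\in S_{typ}(R)$.

**Proof of (a).** Let $x_0=g\in S_{typ}(R)$. By (3), the field $R(x,x,x,\cdot)$ is $12KB^2$-Lipschitz on the unit ball around $g(s)$. On that ball, replacing $R$ by $R_t$ changes the field by at most $d^{-3}(3\sqrt d)^3$. Grönwall's inequality gives $\|x(s)-g(s)\|<1$ for $s\le s_0$. Hence $\|x(s)\|/\|g\|\in[0.9,1.1]$ there.

It follows that $dt/ds>d/20$, so $t$ reaches $\Lambda=ds_0/20$ before $s$ reaches $s_0$. By (8), $\|w(\Lambda)\|^2\le1.1\,\delta_0^2e^{-4\Lambda}<\delta_1^2$. ∎

### B.2 Good components

Let the unit vector $v$ maximize $R$, and put $\beta=R(v)\ge1+\eta$. Then $R(v,v,v,\cdot)=\beta v$. Set
$$\tau=c_1/K^2,\qquad\sigma_0=B/\tau^2,\qquad\sigma_1=Z^{40},$$
where $c_1$ is a small absolute constant. The constants $C$ in Steps 1–4 do not depend on $c_1$. By (4), $\sigma_0^2\le d$.

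**Step 1: few directions are weakly contracted.** The matrix $H=R(v,v,\cdot,\cdot)$ preserves $v^\perp$. Its nuclear norm is at most $\sum_k|c_k|\langle b_k,v\rangle^2\le K$. Hence the operator $M=3H/\beta-I$ on $v^\perp$ has at most $12K$ eigenvalues that are at least $-3/4$.

We can therefore choose $\omega\in[1/4,1/2]$ such that all eigenvalues of $M+\omega I$ have absolute value at least $1/(100K)$. Indeed, the excluded values of $\omega$ have total length at most $0.24$. Let $V_+$ and $V_-$ be the positive and negative spectral subspaces of $M+\omega I$. Then $\dim V_+\le12K$.

**Step 2: a reference solution whose direction converges to $v$.** Fix $g\in S_{typ}(R)$. The sum $g(s)+z(s)$ solves $x'=R(x,x,x,\cdot)$ exactly when
$$z'=R(z,z,z,\cdot)+3R(g(s),z,z,\cdot)+3R(g(s),g(s),z,\cdot).$$
If $\|z\|\ge B$, the last two terms have total norm at most $6KB\|z\|^2$, by (3).

Write $z=\sigma(v+y)$ with $y\perp v$. For $\sigma\ge\sigma_0$ and $\|y\|\le2\tau$, expansion around $v$ gives
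$$\sigma'=\beta\sigma^3(1+e_1),\qquad y'=\beta\sigma^2(My+e_2),\qquad|e_1|,\|e_2\|\le CK\big(\|y\|^2+B/\sigma\big).\tag{9}$$
Put $h=(\sigma/\sigma_0)^\omega y$, and split it as $h_++h_-$ with $h_\pm\in V_\pm$. Consider the box $\|h_+\|,\|h_-\|\le\tau$. In the box $|e_1|\le1/2$, and
$$h'=\beta\sigma^2\big((M+\omega I)h+e_3\big),\qquad\|e_3\|\le CK\big(\|h\|^2+B/\sigma_0\big)\le CK\tau^2<\frac\tau{100K}.$$
So $\|h_-\|$ strictly decreases where it equals $\tau$, and $\|h_+\|$ strictly increases where it equals $\tau$. Also, $\sigma'\ge\sigma^3/2$ forces $s\le\sigma_0^{-2}<s_0$ while the solution is in the box. Thus $g(s)$ remains defined.

We now apply Ważewski's retract argument. Start from $\sigma=\sigma_0$, $h_-=0$, and any $h_+$ in the closed ball of radius $\tau$ in $V_+$. A solution can leave the box only through $\|h_+\|=\tau$, and it crosses that face transversally. If every solution left, the exit value of $h_+$ would be a continuous retraction of the ball onto its boundary. So some solution stays in the box as $\sigma\to\infty$. If $V_+=\{0\}$, no exit is possible in the first place.

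Call $x^*(s)=g(s)+z(s)$ a *reference solution*. It satisfies
$$x^*(0)=g+\sigma_0v+\sigma_0h_+(0),\qquad\|y\|\le2\tau(\sigma_0/\sigma)^{1/4}.\tag{10}$$
Define $S_{good}(R)$ to be the open $\rho$-neighborhood of the initial points of all reference solutions.

**Step 3: nearby solutions lose little norm.** Let $\|x_0-x^*(0)\|<\rho$, and let $x$ solve (7). We extend the path by setting $R_t=R$ for $t>\bar t$. Let $s_1\le1$ be the time at which $\sigma=\sigma_1$.

For $s\le s_1$, every point $x$ within distance $1$ of $x^*(s)$ has $\|x\|_*\le4\sigma$ and $\|x\|\le3\sigma_1$. The field of $R$ is therefore $48K\sigma^2$-Lipschitz there. By (9), $\int_0^{s_1}\sigma^2ds\le2\log\sigma_1$. Grönwall's inequality gives
$$\|x(s)-x^*(s)\|\le\sigma_1^{96K}\big(\rho+27\sigma_1^3\rho\big)<1\qquad(s\le s_1),$$
since $\rho=\sigma_1^{-100K}$. In particular, $\|x-\sigma(v+y)\|\le3\sqrt d$. From (7), (9) and (10),
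$$\begin{aligned}4\beta t=\int\frac{\|x\|^2\,d\sigma}{\sigma^3(1+e_1)}&\le\int\Big(1+C\Big(K\|y\|^2+\frac{KB+\sqrt d}\sigma+\frac d{\sigma^2}\Big)\Big)\frac{d\sigma}\sigma\\&\le\log\frac\sigma{\sigma_0}+\frac{Cd}{\sigma_0^2}.\end{aligned}$$

Next, $\beta|\langle g(s),v\rangle|=|R(g(s),v,v,v)|\le KB$. Hence $\|x\|\ge\langle x,v\rangle\ge\sigma-KB-1\ge\sigma/2$. We also have $\|x_0\|\le5\sqrt d$. By (8),
$$\log\frac{\|w\|^2}{\delta_0^2}\ge\log\frac\sigma{\sigma_0}-\log\frac{10\sqrt d}{\sigma_0}-4t\ge4(\beta-1)t-\frac{Cd}{\sigma_0^2}.$$
For small $c_1$, we have $Cd/\sigma_0^2=Cc_1^4d/(K^8B^2)\le\Lambda$. So $\|w\|^2\ge\delta_1^2e^{\eta t}$ up to time $s_1$.

**Step 4: afterwards the norm grows.** At $s_1$, (10) gives
$$\|\bar x-v\|\le2\big(\|y\|+3\sqrt d/\sigma_1\big)\le Z^{-9}.$$
Thus $R(\bar w)\ge\beta-4KZ^{-9}\ge\beta-\eta/4$. From then on,
$$\frac d{dt}R(\bar w)=\langle\operatorname{grad}R(\bar w),\operatorname{grad}R_t(\bar w)\rangle\ge-\tfrac14\|\operatorname{grad}(R_t-R)(\bar w)\|^2\ge-4\rho^2.$$
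For the remaining times $t\le Z^{10}$, we obtain
$$R_t(\bar w)\ge\beta-\eta/4-4\rho^2Z^{10}-\rho\ge1+\eta/2.$$
By (1), $\log\|w\|^2$ increases at rate at least $2\eta$. This proves the norm bound in (b).

**Step 5: measure.** Let $\xi$ be uniform in the ball of radius $\sigma_0$ in $V_+$. By (10), for each typical $g$, the point $g+\sigma_0v+\xi$ lies in $S_{good}(R)$ with probability at least $(\rho/\sigma_0)^{12K}$ over $\xi$. By Fubini's theorem there is a fixed shift $f=\sigma_0v+\xi$, with $\|f\|^2\le2\sigma_0^2$, such that
$$\Pr\big(g+f\in S_{good}(R)\big)\ge\tfrac12(\rho/\sigma_0)^{12K}.$$
Changing measure and applying Cauchy–Schwarz,
$$\Pr(g+f\in S_{good})=\mathbb E\big[\mathbf 1_{S_{good}}(g)\,e^{\langle f,g\rangle-\|f\|^2/2}\big]\le\Pr(g\in S_{good})^{1/2}e^{\|f\|^2/2}.$$
Since $\sigma_0^2=10^6c_1^{-4}K^9\log Z$, we conclude that
$$\Pr(g\in S_{good})\ge\tfrac14(\rho/\sigma_0)^{24K}e^{-2\sigma_0^2}\ge Z^{-CK^9}.\qquad∎$$

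## C Proofs for the path

### C.1 Proof of Lemma 4

Divide all weights by $\lambda$, so that $\lambda=1$. This proof does not use the normalization of $\sum_ia_i$.

**Candidates.** Consider the compact convex set of pairs $(q,Y)$, with $Y=[y_1,\dots,y_r]$, defined by
$$q_i\ge0,\qquad|q_i-(a_i-1)_+|\le\theta,\qquad y_i\perp u_i,\qquad\|Y\|\le\theta,$$
and by $q_i=0$, $y_i=0$ for $i\notin\mathcal I$. Put
$$x_i=u_i+y_i/a_i,\qquad R_i=a_iu_i^{\otimes4}-q_ix_i^{\otimes4},\qquad R=\sum_iR_i.$$
The matrix $X=[x_1,\dots,x_r]$ satisfies $\|X-U\|\le2\theta$.

Let $P_0,\dots,P_4$ be the Lagrange polynomials for the nodes $0,\dots,4$. Then $(u+ty)^{\otimes4}=\sum_lP_l(t)(u+ly)^{\otimes4}$, and $|P_l(t)-P_l(0)|\le Ct$ for $0\le t\le2$. For $j\in\mathcal I$, take $t=1/a_j$ and use $q_j\le2a_j$ and $|a_j-q_j|\le2$. This gives
$$R_j=\sum_{l=0}^4c_{jl}(u_j+ly_j)^{\otimes4},\qquad|c_{jl}|\le C,\qquad\sum_lc_{jl}=a_j-q_j.\tag{11}$$
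The same holds trivially for $j\notin\mathcal I$. The coefficients are bounded however large $a_j$ is. Since $\|U+lY\|\le2\sqrt\kappa$, we get $N(R)\le C\kappa$.

**Interactions.** For $i\in\mathcal I$, let $f_i=\sum_{j\ne i}R_j(x_i,x_i,x_i,\cdot)$. By (11), the matrix $F$ with these columns is
$$F=\sum_l(U+lY)\operatorname{diag}(c_{1l},\dots,c_{rl})H_l,\qquad(H_l)_{ji}=\mathbf 1_{j\ne i}\langle u_j+ly_j,x_i\rangle^3.$$
The matrix $(U+lY)^\top X-U^\top U$ has entries of size at most $C\theta$ and norm at most $C\sqrt\kappa\,\theta$. Also, $\sum_{j\ne i}|\langle u_i,u_j\rangle|^3\le\mu\kappa$. So every absolute row sum and column sum of $H_l$ is at most $C\kappa(\mu+\theta^3)$, and the same bound holds for $\|H_l\|$. Choosing $C_2$ large and then $c$ small gives
$$(1+\|X\|)\|F\|\le C\kappa^2(\mu+\theta^3)\le\theta/2.\tag{12}$$

**Fixed point.** For $i\in\mathcal I$, put $\varphi_i=\langle f_i,u_i\rangle$ and consider the continuous map
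$$y_i\mapsto f_i-\varphi_ix_i,\qquad q_i\mapsto\frac{(a_i+\varphi_i-\|x_i\|^2)_+}{\|x_i\|^6}.$$
The new $y_i$ is orthogonal to $u_i$, because $\langle x_i,u_i\rangle=1$. By (12), the new $Y$ has norm at most $\theta/2$, and $|\varphi_i|\le\theta/2$. Since $\|x_i\|^2=1+\|y_i\|^2/a_i^2$, the new $q_i$ is within $\theta/2+C\theta^2\le\theta$ of $(a_i-1)_+$. Brouwer's theorem gives a fixed point.

At the fixed point,
$$R(x_i,x_i,x_i,\cdot)=(a_i-q_i\|x_i\|^6)x_i-y_i+f_i=\min\big(a_i+\varphi_i,\|x_i\|^2\big)\,x_i.$$
Set $v_i=\bar x_i$ and $p_i=q_i\|x_i\|^4$. They satisfy the three displayed bounds of the lemma, and
$$\operatorname{grad}R(v_i)=0,\qquad R(v_i)\le1,\qquad R(v_i)=1\ \text{ if }p_i>0.\tag{13}$$

**Global optimality.** Let $\pi_j=\min(a_j,1)$ and $\tilde R=\sum_j\pi_ju_j^{\otimes4}$. For a unit vector $v$, write $\alpha_j=\langle u_j,v\rangle$. By (11),
$$|(R-\tilde R)(v)|\le\theta\sum_j\alpha_j^4+C\sum_j|\langle y_j,v\rangle|\big(|\alpha_j|+|\langle y_j,v\rangle|\big)\le C\kappa\theta.$$
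By polarization, for small $c$ the form $R-\tilde R$ is bounded by $0.001$ on unit vectors.

Next,
$$\tilde R(v)^2\le\Big\|\sum_j\pi_j\alpha_j^3u_j\Big\|^2\le\sum_j\pi_j^2\alpha_j^6+\mu\Big(\sum_j|\alpha_j|^3\Big)^2\le\tilde R(v)\max_j\pi_j\alpha_j^2+\mu\kappa^2.$$
Hence $\tilde R(v)\le\max_j\pi_j\alpha_j^2+0.001$. So $R(v)\le0.99$ outside the caps indexed by $\mathcal I$. The same computation with all $\pi_j$ replaced by $1$ gives
$$\sum_j\langle u_j,\xi\rangle^4\le1.001\qquad\text{for every unit vector }\xi.\tag{14}$$

Now let $v$ lie in cap $i\in\mathcal I$, and let $\xi\perp v$ be a unit vector. Then $\langle u_i,\xi\rangle^2\le0.04$ and $\|v-\alpha_iu_i\|\le0.2$. By (14) and the triangle inequality,
$$\Big(\sum_{j\ne i}\alpha_j^4\Big)^{1/4}\le(\mu^2\kappa)^{1/4}+0.2\cdot1.001\le0.21.$$
Cauchy–Schwarz then gives $\tilde R(v,v,\xi,\xi)\le0.04+0.21^2\cdot1.001\le0.085$. The second derivative of $R$ along the geodesic in direction $\xi$ is
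$$12R(v,v,\xi,\xi)-4R(v)\le12\cdot0.085-2\cdot0.98^4+0.016<-\tfrac12.$$
Together with (13), this gives $R(v)\le1-\angle(v,v_i)^2/4$ on the cap.

Thus $R\le1$ on the whole sphere, with equality at each $v_i$ that has $p_i>0$. By Lemma 1(1), $\sum_ip_iv_i^{\otimes4}=T_\lambda$ and $R=R_\lambda$. ∎

### C.2 Proof of Lemma 5

Assume $G_\lambda(T)\le d^{-6}\lambda^2/2$. Let $S_\varnothing$ be the set of components outside $\bigcup_{i\in\mathcal I}S_i$. Sums over $i$ range over $\mathcal I$. We choose signs so that $\langle w,u_i\rangle>0$ for $w\in S_i$. Lemmas 1(2) and 4 give $\|T-T_\lambda\|_F\le d^{-3}\lambda$ and
$$\Gamma:=\sum_{w\in S_\varnothing}\|w\|^2+\sum_i\sum_{w\in S_i}\|w\|^2\angle(w,v_i)^2\le\frac{100\langle D_\lambda,T\rangle}\lambda\le50d^{-6}\lambda.\tag{15}$$

**Masses.** Define
$$z_i=(\hat a_i-p_i)v_i+4\sum_{w\in S_i}\|w\|^2(I-v_iv_i^\top)\bar w,\qquad E=\sum_i\operatorname{Sym}(z_i\otimes v_i^{\otimes3}).$$
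Expanding each $\bar w^{\otimes4}$ around $v_i$ gives $\|T-T_\lambda-E\|_F\le C\Gamma$. Moreover,
$$4\|E\|_F^2=\sum_{i,j}\Big(\langle z_i,z_j\rangle\langle v_i,v_j\rangle^3+3\langle z_i,v_j\rangle\langle z_j,v_i\rangle\langle v_i,v_j\rangle^2\Big).$$
The diagonal terms sum to at least $\sum_i\|z_i\|^2$. The $v_i$ have coherence $\mu'\le\mu+C\theta$, and their frame operator has norm at most $4\kappa$. So the other terms have total absolute value at most
$$(4\mu'\kappa+12\mu'^2\kappa)\sum_i\|z_i\|^2\le\tfrac12\sum_i\|z_i\|^2.$$
We have $\|z_i\|\ge|\hat a_i-p_i|$ and $r\le\kappa d\le d^2$. Therefore
$$\Big(\sum_i(\hat a_i-p_i)^2\Big)^{1/2}\le Cd^{-3}\lambda,\qquad\Gamma+\sum_i|\hat a_i-p_i|\le\lambda.\tag{16}$$

The bounds in Theorem 1(2) follow from (15), (16) and Lemma 4. For $i\in\mathcal I$, the angle bound uses
$$\hat a_i\,\angle(v_i,u_i)^2\le Ca_i(\theta\lambda/a_i)^2\le C\theta^2\lambda.$$
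For $i\notin\mathcal I$, we use $S_i\subseteq S_\varnothing$.

**Condition (ii).** Since $\|D-D_\lambda\|_F\le d^{-3}\lambda$, the function $D$ is geodesically convex on each cap $i\in\mathcal I$. So, for $w\in S_i$,
$$D(\bar w)-D(v_i)\le\|\operatorname{grad}D(\bar w)\|\,\angle(w,v_i).$$
For nonempty $S_i$, put $t_i=\min(1,p_i/\hat a_i)$. Then
$$\begin{aligned}\langle D,T-T_\lambda\rangle={}&\sum_{w\in S_\varnothing}\|w\|^2D(\bar w)-\sum_i(p_i-\hat a_i)_+D(v_i)\\&+\sum_i\sum_{w\in S_i}\|w\|^2\Big((1-t_i)D(\bar w)+t_i\big(D(\bar w)-D(v_i)\big)\Big).\end{aligned}$$
We have $(1-t_i)^2\hat a_i\le|\hat a_i-p_i|$ and $-D(v_i)\le(\max R-\lambda)_+$. By Lemma 1(2), identity (2) and Cauchy–Schwarz,
$$G_\lambda(T)\le\Big(\Gamma+\sum_i|\hat a_i-p_i|\Big)^{1/2}\|\nabla L_\lambda\|_F+(\max R-\lambda)_+\sum_i|\hat a_i-p_i|.$$
By (16), this is condition (ii) with $A=1$. ∎

## D Proofs of Theorems 1 and 2

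In the last epoch, $\lambda\le2\lambda_*$. Whenever Proposition 1 applies, Lemma 1 shows that the output satisfies
$$\|T-T^*\|_F\le\min\big(2d\lambda_*,\,2\sqrt{\lambda_*}\big)+2d^{-3}\lambda_*.\tag{17}$$

**Proof of Theorem 1.** Take $\lambda_*=\epsilon/(4d)$. By Lemmas 4 and 5, Assumption 1 holds with $K=\lceil C\kappa\rceil$ and $A=1$. Then $\log Z=O(\log(d\log(1/\epsilon)))$. So (4) holds, and the width and time are as stated. Part 1 follows from (17). Part 2 follows from Proposition 1 and Lemma 5. ∎

**Proof of Theorem 2(a).** Let $\nu=\|\sum_ia_iu_iu_i^\top\|\le\kappa^2/r$. Write $T_\lambda=\sum_kp_kb_k^{\otimes4}$ with $p_k>0$ and unit vectors $b_k$. By Lemma 1(1), each $b_k$ maximizes $R_\lambda$ with value $\lambda$. Hence $R_\lambda(b_k,b_k,b_k,\cdot)=\lambda b_k$.

For a unit vector $v$, write $T[v]=T(v,\cdot,\cdot,\cdot)$. Then
$$\lambda\sum_kp_k\langle b_k,v\rangle^2=\big\langle T^*[v]-T_\lambda[v],\,T_\lambda[v]\big\rangle\le\tfrac14\|T^*[v]\|_F^2,$$
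and
$$\|T^*[v]\|_F^2=\sum_{i,j}a_ia_j\langle u_i,v\rangle\langle u_j,v\rangle\langle u_i,u_j\rangle^3\le\sum_ia_i\langle u_i,v\rangle^2\sum_ja_j\langle u_i,u_j\rangle^2\le\nu^2.$$
Thus $N(R_\lambda)\le\nu+\nu^2/(4\lambda)$.

Take $\lambda_*=\epsilon^2/(16r)$. Assumption 1 holds with $K=\lceil C(\kappa/\epsilon)^4\rceil$ and $A=1/\lambda_*$. Since $r\le\kappa d$, the hypothesis on $d$ gives $\log Z=O(\log d)$, and so (4) holds. By (17), $\|T-T^*\|_F\le\epsilon/\sqrt r$. The first claim follows because $\|T^*\|_F^2\ge\sum_ia_i^2\ge1/r$.

Now assume $U^\top U\succeq I/\kappa$. We use the function from the subspace power method of Kileel and Pereira (2019) as a certificate. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{u_iu_i^\top\}$. Let $Q$ be the symmetric tensor with $Q(x)=\|\Pi(xx^\top)\|_F^2$. Then $\|Q\|_F\le\sqrt r$ and $\langle Q,T^*\rangle=1$. By Lemma 1(4),
$$\sum_w\|w\|^2\big(1-Q(\bar w)\big)=\|W\|_F^2-1+\langle Q,R\rangle\le2\epsilon.$$

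Complete $U$ to an invertible matrix $\tilde U$ by adding an orthonormal basis of the orthogonal complement of its range. Its singular values lie in $[\kappa^{-1/2},\kappa^{1/2}]$. For a unit vector $x=\tilde U\alpha$, the number $1-Q(x)$ is the squared distance from $xx^\top$ to the span. Hence
$$\begin{aligned}1-Q(x)&\ge\kappa^{-2}\Big(\|\alpha\|^4-\sum_{i\le r}\alpha_i^4\Big)\\&\ge\kappa^{-3}\Big(\|\alpha\|^2-\max_{i\le r}\alpha_i^2\Big)\ge\kappa^{-4}\min_i\sin^2\angle(x,u_i).\end{aligned}$$
This proves the angle bound.

For the masses, apply $\tilde U^{-1}$ to each mode of $T$ and let $m_i$ be the $i$-th diagonal entry. The same operation on $T^*$ gives $a_i$. Hence
$$\sum_{i\le r}|m_i-a_i|\le\sqrt r\,\kappa^2\|R\|_F\le\kappa^2\epsilon.$$
The map $x\mapsto(\alpha_i^4)_{i\le r}$ is $4\kappa^2$-Lipschitz from the unit ball to $\ell_1$, and it sends $\pm u_i$ to $e_i$. By the angle bound, Cauchy–Schwarz and $\|W\|_F^2\le2$,
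$$\sum_{i\le r}\Big|m_i-\sum_{w:\,i(w)=i}\|w\|^2\Big|\le4\sqrt2\,\kappa^2\sum_w\|w\|^2\sin\angle(w,u_{i(w)})\le12\kappa^4\sqrt\epsilon.$$
Adding the last two estimates finishes the proof. ∎

**Proof of Theorem 2(b).** Write $T^*=\sum_jT^*_j$, where $T_j^*$ collects the ground truth components in the $j$-th subspace $V_j$. Let $R_{\lambda,j}$ be the optimal residual for $T^*_j$ inside $V_j$. Lemma 1(3) and Lemma 2, applied in $V_j$, give a representation of $R_{\lambda,j}$ by vectors of $V_j$ with frame norm at most $11\ell^3\lambda$.

For a unit vector $v$ with projections $v_j\in V_j$, we have
$$\sum_jR_{\lambda,j}(v)\le\lambda\sum_j\|v_j\|^4\le\lambda.$$
Equality holds at every direction used by one of the block minimizers. By Lemma 1(1), $R_\lambda=\sum_jR_{\lambda,j}$. Since the $V_j$ are orthogonal, $N(R_\lambda)\le11\ell^3\lambda$.

Take $K=22\ell^3$, $\lambda_*=\epsilon/(4d)$ and $A=1/\lambda_*$. Then $\log Z=O(\log(d/\epsilon))$, so (4) holds, and (17) gives the claim. ∎
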